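\documentclass{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Uniform Concentration and Two-Sided Error Estimates for the Lanczos Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lanczos method, random initial vector, orthogonal polynomials, concentration of measure}
\subjclass{65F15, 42C05, 60E15}

\begin{document}

\begin{abstract}
We study how the error $\eps_m$ in the largest eigenvalue, after $m$ exact Lanczos iterations on a fixed symmetric matrix, depends on the uniformly random initial vector. No assumption is made on the spectrum or the dimension. First, at every iteration before termination, the variance of $\ln\eps_m$ is at most $4\pi^2/3$. For a complex initial vector the bound is $\pi^2/3$, which is optimal. Second, we compare $\eps_m$ with the deterministic error $\bar\eps_m$ given by the largest zero of the $m$th orthogonal polynomial of the empirical spectral distribution. Up to absolute constants, the median of $\eps_m$ lies between $\bar\eps_{2m-k}/k$ and $\bar\eps_m$ for every $1\le k\le m$, and for every such pair $(k,m)$ some matrix attains the lower bound. Thus, up to constant factors in the error, a random initial vector is typically no worse than one with equal components in all eigenvectors, and it saves at most half of the iterations. The same comparison bounds hold for conjugate gradients with a Gaussian initial error.
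\end{abstract}

\maketitle

\section{Introduction}

The Lanczos method is the standard way to approximate the largest eigenvalue of a large symmetric matrix. Let $\mathcal S^n$ be the set of real symmetric $n\times n$ matrices, and let $A\in\mathcal S^n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, not all equal, and orthonormal eigenvectors $\varphi_1,\dots,\varphi_n$. In exact arithmetic, $m$ iterations from an initial vector $b$ return the maximum $\lambda_1^{(m)}(A,b)$ of the Rayleigh quotient of $A$ on
$$\mathcal K_m(A,b)=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}.$$
We take $b$ to be uniformly distributed on the unit sphere, so that the relative error
$$\eps_m=\frac{\lambda_1-\lambda_1^{(m)}(A,b)}{\lambda_1-\lambda_n}$$
is a random variable.

Urschel \cite{U} proved results of two kinds about this variable. The first kind is uniform over $\mathcal S^n$ and describes the worst matrix. The second describes a given spectrum: if $m$ is fixed and the empirical spectral distributions of a sequence of matrices converge suitably, then $\eps_m$ converges in probability to a constant determined by the largest zero of an orthogonal polynomial \cite[Theorem 4.3]{U}. The box plots in \cite[Section 6]{U} show this concentration for three regular spectra. For a fourth spectrum, modeled on the hard instances of that paper, they show a wide spread with extreme outliers.

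We ask whether the second kind of result has a uniform version. For an arbitrary matrix and an arbitrary number of iterations, does the error have a typical size, and do the orthogonal polynomials of the spectrum predict it?

The candidate prediction is
$$\bar\eps_m=\frac{\lambda_1-\lambda_1^{(m)}(A,\varphi_1+\dots+\varphi_n)}{\lambda_1-\lambda_n}.$$
Until the method terminates, the Ritz value in this formula is the largest zero of the $m$th orthogonal polynomial of $\frac1n\sum_i\delta_{\lambda_i}$. Initial vectors with equal components are a common stand-in for random ones, both in heuristics and in experiments. However, the two errors need not have the same order, even for the model problem of \cite[Example 1.1]{U}.

\begin{example}\label{ex:lap}
Let $A\in\mathcal S^n$ be the one-dimensional Dirichlet Laplacian, with eigenvalues $2+2\cos(i\pi/(n+1))$, and let $m=n-1$. Then the median of $\eps_m$ is at most $25\,\bar\eps_m/m$ (see Theorem \ref{thm:sharp}). A random vector has a few unusually small components, and the method gains by spending no effort on them.
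\end{example}

We show that the error always has a typical size, and that the discrepancy in Example \ref{ex:lap} is the largest possible. We also find how many additional iterations are needed to remove it.

\subsection{Related Work}
Kuczy\'nski and Wo\'zniakowski \cite{KW} bounded the expected error by $O(\ln^2n/m^2)$ for all matrices. Urschel \cite{U} improved the constant, treated higher moments, and constructed matrices with large error. Lower bounds for particular random matrices also follow from the query bounds of Simchowitz, El Alaoui, and Recht \cite{SER}. These results do not determine the error for a given matrix.

The closest earlier work is that of Garza-Vargas and Kulkarni \cite{GK}, who asked how much the output of the method varies with $b$. Under an equidistribution condition on the spectrum, they proved that the Ritz values concentrate for $m\le c\ln n$. For spectra that converge at a polynomial rate, they located the Ritz values near zeros of orthogonal polynomials for $m\le c\sqrt{\ln n}$. Ding and Trogdon \cite{DT} and Chen and Trogdon \cite{CT} allow $m$ to grow like a small power of $n$ when the spectral measure is close to a regular reference measure. Kuijlaars \cite{K} treated $m$ proportional to $n$ by potential theory, on a scale that ignores factors $e^{o(n)}$. The best iteration for a given spectral distribution, chosen independently of the initial vector, is the subject of average-case optimization \cite{PS}.

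Where they apply, the results of \cite{CT,DT,GK} control the whole tridiagonal matrix and can be much more precise than ours. They all require a regular spectrum and restrict $m$. For a general matrix, the only lower bound for $\eps_m/\bar\eps_m$ that we know of comes from comparing the smallest and largest components of $b$, and it has order $1/(n^2\ln n)$.

\subsection{Contributions and Remainder of Paper}
In Theorem \ref{thm:conc}, we show that before termination $\frac12\ln\eps_m$ is no more dispersed than a standard logistic variable. Consequently $\Var(\ln\eps_m)\le4\pi^2/3$, and the upper quartile of the error is at most $81$ times the lower quartile. For a complex initial vector, these numbers become $\pi^2/3$ and $9$, and both are optimal. For a real initial vector, we obtain the optimal exponent in the tails, but we only place the optimal variance between $\pi^2$ and $4\pi^2/3$.

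Our main result is Theorem \ref{thm:main}. It implies that there are absolute constants $c,C>0$ such that, for every matrix and a real initial vector,
\begin{equation}\label{eq:intro}
\frac ck\,\bar\eps_{2m-k}\le\med\eps_m\le C\,\bar\eps_m,\qquad 1\le k\le m.
\end{equation}
The case $k=m$ says that, at equal cost, a random initial vector improves on equal components by a factor of order at most $m$. The case $k=1$ says that $2m-1$ iterations with equal components remove this advantage. In Theorem \ref{thm:sharp}, we show that for every pair $k\le m$ some matrix attains the lower bound in (\ref{eq:intro}) up to a constant. In particular, $2m-1$ cannot be replaced by $2m-k$ for any unbounded $k$. We have not optimized the constants, and our value of $c$ is very small.

Section 2 fixes notation. Sections 3 and 4 prove the concentration estimate and the two-sided estimate, and Section 5 gives the extremal examples. Section 6 transfers the two-sided estimate to conjugate gradients and shows that uniform concentration fails for $\lambda_2$.

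\section{Preliminary Results}

Let $\cP_d$ denote the real polynomials of degree at most $d$. For nodes $0=x_1\le\dots\le x_n$, not all zero, and weights $w\in(0,\infty)^n$, define
\begin{equation}\label{eq:theta}
\theta_m(w)=\min_{P\in\cP_{m-1}}\frac{\sum_{i=1}^nw_ix_iP^2(x_i)}{\sum_{i=1}^nw_iP^2(x_i)},
\end{equation}
where polynomials that vanish at every node are excluded. Take $x_i=(\lambda_1-\lambda_i)/(\lambda_1-\lambda_n)$ and write $b$ as a normalized Gaussian vector. As in \cite[Section 2]{U},
$$\eps_m=\theta_m(Y),\qquad\bar\eps_m=\theta_m(\one),$$
where $\one=(1,\dots,1)$ and $Y_1,\dots,Y_n$ are independent $\chi_1^2$ variables. We label this case $\beta=1$. If $b$ is uniform on the unit sphere of $\mathbb C^n$, the same formula holds with standard exponential variables $Y_i$, and we write $\beta=2$. The vector $b$ is real unless $\beta$ is mentioned.

Scaling the nodes scales $\theta_m$ by the same factor, and our estimates are invariant under this operation. Equal nodes may be merged by adding their weights. If $\nu$ is the number of distinct nodes, then $\theta_m(w)>0$ for $m<\nu$ and $\theta_m(w)=0$ for $m\ge\nu$.

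For a real random variable $X$, let $q_X(u)=\inf\{t:\bP[X\le t]\ge u\}$ and $\med X=q_X(1/2)$. Given a continuous, strictly increasing distribution function $\Phi$ on $\mathbb R$, we write $X\preceq\Phi$ if $q_X\circ\Phi$ is $1$-Lipschitz. This is the dispersive order \cite[Section 3.B]{SS}. It is equivalent to
\begin{equation}\label{eq:disp}
\bP[X\le t]\ge\Phi(g)\quad\Longrightarrow\quad\bP[X\le t+h]\ge\Phi(g+h)\qquad(t,g\in\mathbb R,\ h\ge0).
\end{equation}
By taking one-sided limits, we may equally use the events $X<t$ and $X<t+h$. The relation is preserved under limits in distribution, since the quantile functions then converge on a dense set. From now on,
$$\Phi(g)=\frac{e^g}{1+e^g},\qquad\Psi(g)=1-\exp(-e^g).$$
These are the distribution functions of a standard logistic variable and of the logarithm of a standard exponential variable.

\section{Uniform Concentration of the Error}

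In this section, we bound the spread of the error on a logarithmic scale.

\begin{theorem}\label{thm:conc}
Let $A\in\mathcal S^n$ have more than $m$ distinct eigenvalues, and let $\beta\in\{1,2\}$. Then $\frac\beta2\ln\eps_m\preceq\Phi$. That is,
\begin{equation}\label{eq:odds}
\frac{\bP[\eps_m<st]}{\bP[\eps_m\ge st]}\ge s^{\beta/2}\,\frac{\bP[\eps_m<t]}{\bP[\eps_m\ge t]}\qquad(t>0,\ s\ge1),
\end{equation}
where the ratios take values in $[0,\infty]$. In particular, each of the events $\eps_m>s\med\eps_m$ and $\eps_m<s^{-1}\med\eps_m$ has probability at most $1/(1+s^{\beta/2})$, and
$$\Var(\ln\eps_m)\le\frac{4\pi^2}{3\beta^2},\qquad\frac{q_{\eps_m}(3/4)}{q_{\eps_m}(1/4)}\le9^{2/\beta}.$$
\end{theorem}

The error is not monotone in the weights. However, each event $\{\eps_m\ge t\}$ is increasing in one group of weights and decreasing in another, and we prove a general inequality for this situation.

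We use two auxiliary facts. Call a positive random variable $Z$ with a continuous law \emph{IFRA} (increasing failure rate average) if $\bP[Z>sz]\le\bP[Z>z]^s$ for all $z>0$ and $s\ge1$. This holds whenever the survival function is log-concave. The first fact is a closure property from reliability theory, and the argument goes back to Block and Savits \cite{BS}.

\begin{proposition}\label{prop:ifra}
Let $Z$ have independent IFRA coordinates. If $f$ is positive, nondecreasing in each coordinate, and homogeneous of degree one, then $\ln f(Z)\preceq\Psi$.
\end{proposition}

\begin{proof}
Let $s\ge1$. We claim that $\E[h^s(Z/s)]\le(\E\,h(Z))^s$ for every bounded nondecreasing $h\ge0$. In one dimension, the sets $\{h>r\}$ are half-lines, so Minkowski's inequality gives
$$\E[h^s(Z/s)]^{1/s}\le\int_0^\infty\bP[h(Z/s)>r]^{1/s}\,dr\le\int_0^\infty\bP[h(Z)>r]\,dr=\E\,h(Z).$$
The general case follows by integrating one coordinate at a time. For the indicator of $\{f>t\}$, the claim reads $\bP[f(Z)>st]\le\bP[f(Z)>t]^s$, which gives (\ref{eq:disp}) for $\Psi$.
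\end{proof}

The second fact is a weighted Poincar\'e inequality, with the usual Hardy-type proof.

\begin{proposition}\label{prop:poin}
If $S$ has density $se^{-s}$ on $(0,\infty)$ and $f$ is bounded and continuously differentiable, then $\Var f(S)\le\E[S^2f'(S)^2]$.
\end{proposition}

\begin{proof}
Let $S'$ be an independent copy of $S$, so that $\Var f(S)=\E[(f(S')-f(S))^2;\,S<S']$. By Cauchy--Schwarz, $(f(s')-f(s))^2\le(1/s-1/s')\int_s^{s'}r^2f'(r)^2\,dr$ for $s<s'$. The result follows from
$$\E\left[\frac1S-\frac1{S'};\,S<r<S'\right]=(1-e^{-r})(1+r)e^{-r}-\big(1-(1+r)e^{-r}\big)e^{-r}=re^{-r}.\qedhere$$
\end{proof}

\begin{lemma}\label{lm:cone}
Let $(Z,Z')$ have independent IFRA coordinates. Suppose that $\rho(z,z')>0$ is nondecreasing in $z$, nonincreasing in $z'$, and satisfies $\rho(sz,s'z')=(s/s')\rho(z,z')$ for all $s,s'>0$. Then $\ln\rho(Z,Z')\preceq\Phi$.
\end{lemma}

\begin{proof}
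We first replace each group of variables by a single exponential variable, and then prove the resulting two-dimensional inequality.

Let $f(g_1,z')$ be the $\Psi(g_1)$-quantile of $\rho(Z,z')$. By Proposition \ref{prop:ifra}, $\ln f$ is nondecreasing and $1$-Lipschitz in $g_1$. In addition, $1/f$ is nondecreasing and homogeneous of degree one in $z'$. Let $-H(g_1,g_2)$ be the $\Psi(g_2)$-quantile of $-\ln f(g_1,Z')$. By Proposition \ref{prop:ifra} again, $H$ is nonincreasing and $1$-Lipschitz in $g_2$. It is nondecreasing and $1$-Lipschitz in $g_1$, because quantiles respect pointwise inequalities and shifts. By construction, $\ln\rho(Z,Z')$ has the law of $X=H(\ln U_1,\ln U_2)$, where $U_1,U_2$ are independent standard exponentials.

We may mollify $H$, replace it by $(1-\eta)H+\eta(g_1-g_2)$, and pass to the limit at the end. So assume that $H$ is smooth and that $a_1=\partial_1H$ and $a_2=-\partial_2H$ take values in $[\eta,1]$.

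The sum $S=U_1+U_2$ has density $se^{-s}$, and $U_1/S$ is uniform on $(0,1)$ and independent of $S$. The map $v\mapsto H(\ln(sv),\ln(s(1-v)))$ increases from $-\infty$ to $\infty$ on $(0,1)$. Let $v(s,t)$ be the point where it equals $t$. Then $G(t):=\bP[X\le t]=\E\,v(S,t)$. With $d=a_1(1-v)+a_2v$, implicit differentiation gives
$$\partial_tv=\frac{v(1-v)}d,\qquad s\,\partial_sv=-(a_1-a_2)\,\partial_tv.$$
Since $d^2+(a_1-a_2)^2v(1-v)=a_1^2(1-v)+a_2^2v$, we have
$$\partial_tv-v(1-v)-(s\,\partial_sv)^2=\frac{v(1-v)}{d^2}\big[a_1(1-a_1)(1-v)+a_2(1-a_2)v\big]\ge0.$$
The derivative $\partial_tv$ is bounded, so we may differentiate under the expectation. By Proposition \ref{prop:poin},
$$G'\ge\E\,v-\E\,v^2+\Var v=G(1-G).$$
Hence $\Phi^{-1}\circ G=\ln(G/(1-G))$ has derivative at least one, which proves (\ref{eq:disp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Fix $t>0$. We may assume that $\bP[\eps_m\ge t]>0$, since otherwise both sides of (\ref{eq:odds}) are infinite. Let $r(w)$ be the largest $r\ge0$ such that
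$$\sum_{x_i>t}w_i(x_i-t)P^2(x_i)\ge r\sum_{x_i<t}w_i(t-x_i)P^2(x_i)\qquad\text{for all }P\in\cP_{m-1}.$$
It is finite because $x_1=0$. It is nondecreasing and homogeneous of degree $1$ in the weights on the left, and nonincreasing and homogeneous of degree $-1$ in those on the right. By (\ref{eq:theta}), $\theta_m(w)\ge t$ if and only if $r(w)\ge1$. Thus $r(w)$ is positive for some $w$, and therefore for every $w$.

Let $s\ge1$. We have $x_i-st\le x_i-t$ for $x_i\ge t$, and $x_i-st\le-s(t-x_i)$ for $x_i<t$. Hence $\theta_m(w)\ge st$ implies $r(w)\ge s$. This shows that
$$\bP[\eps_m<t]=\bP[r(Y)<1],\qquad\bP[\eps_m<st]\ge\bP[r(Y)<s].$$
The variables $Y_i^{\beta/2}$ are half-normal for $\beta=1$ and exponential for $\beta=2$, so they are IFRA. Lemma \ref{lm:cone}, applied to $r^{\beta/2}$ as a function of these variables, gives (\ref{eq:odds}).

It follows that $\frac\beta2\ln\eps_m$ is distributed as a nondecreasing $1$-Lipschitz function of a standard logistic variable. The latter has tails $1/(1+e^h)$, variance $\pi^2/3$, and quartiles $\pm\ln3$, which gives the remaining claims.
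\end{proof}

\section{Two-Sided Estimates for an Arbitrary Spectrum}

We now locate the typical size of the error.

\begin{theorem}\label{thm:main}
Let $A\in\mathcal S^n$ with $\lambda_1>\lambda_n$, and let $b$ be uniform on the unit sphere of $\mathbb R^n$. For all integers $1\le k\le m$ and all $0<\delta<1$,
$$\bP\left[\eps_m>\frac{\bar\eps_m}\delta\right]\le\sqrt{e\delta}\qquad\text{and}\qquad\bP\left[\eps_m<\frac\delta k\,\bar\eps_{2m-k}\right]\le300\sqrt\delta.$$
\end{theorem}

The upper estimate needs only one test polynomial.

\begin{proof}[Proof of the first inequality]
We may assume that $m<\nu$. Inserting the minimizer for the weights $\one$ into (\ref{eq:theta}) gives $\eps_m/\bar\eps_m\le\sum_i\alpha_iY_i/\sum_i\alpha_i'Y_i$ for deterministic probability vectors $\alpha,\alpha'$. Let $W_\pm=\sum_i(\alpha_i-\alpha_i'/\delta)_\pm Y_i$, using positive and negative parts. These two variables are independent, and the event in question implies $W_-<W_+$. Moreover, $\E W_+\le1$ and
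$$\E W_-=\E W_++1/\delta-1\ge\E W_+/\delta.$$
The product formula for the Laplace transform gives $\E e^{-uW_-}\le(2u\,\E W_-)^{-1/2}$. Taking $u=1/(2r)$, we obtain $\bP[W_-<r]\le(er/\E W_-)^{1/2}$. Now condition on $W_+$ and apply Jensen's inequality.
\end{proof}

The lower estimate takes the rest of the section. A polynomial adapted to $Y$ may be very large at nodes where $Y_i$ happens to be small, which makes it useless for equal weights. We repair it by multiplying by a second polynomial, adapted to complementary weights. The argument is carried out for weights that take only two values and is then transferred to $Y$. The exchange of two equally likely values is borrowed from the duality of Keller \cite{Ke} and Dykhne \cite{D} for two-phase conductors.

Put $M=2m-k$. We may assume that $\theta_M(\one)>0$, and we scale the nodes so that $\theta_M(\one)=2$. Define the near and far indices by
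$$N=\{j:x_j\le1\},\qquad F=\{i:x_i>2\}.$$
Every $Q\in\cP_{M-1}$ satisfies $\sum_i(x_i-2)Q^2(x_i)\ge0$, and so
\begin{equation}\label{eq:flat}
\sum_{j\in N}Q^2(x_j)\le\sum_{i\in F}x_iQ^2(x_i).
\end{equation}
There are at least $M$ distinct far nodes, since otherwise some $Q$ would vanish at all of them and not at $x_1$. Thus, for positive weights $(w_i)_{i\in F}$,
$$\langle P,Q\rangle_w=\sum_{i\in F}w_ix_iP(x_i)Q(x_i)$$
is an inner product on $\cP_{M-1}$. For $d\le M$, let $K_w^d$ be the reproducing kernel of $\cP_{d-1}$. Recall that $K_w^d(z,z)$ is the maximum of $P^2(z)/\|P\|_w^2$ over this space. We set
$$\tau_d(w)=\sum_{j\in N}K_w^d(x_j,x_j).$$
Because the near and far nodes are separated, a single polynomial is almost extremal at all of the near nodes.

\begin{lemma}\label{lm:rank}
The polynomial $P=K_w^d(\cdot,0)/K_w^d(0,0)^{1/2}$ satisfies $\|P\|_w=1$ and $\sum_{j\in N}P^2(x_j)\ge\frac89\tau_d(w)$.
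\end{lemma}

\begin{proof}
The first claim is the reproducing property. Let $\xi_l>2$ and $\omega_l>0$ be the nodes and weights of the $d$-point Gauss rule for the measure $\sum_{i\in F}w_ix_i\delta_{x_i}$ \cite[Section 3.4]{Sz}. If this measure has exactly $d$ atoms, the rule is the measure itself. The Lagrange polynomials $L_l$ of the rule are orthogonal, so $K_w^d(z,z')=\sum_lL_l(z)L_l(z')/\omega_l$. For $0\le z\le1$,
$$L_l(z)=r_l\,L_l(0)\prod_{l'=1}^d\Big(1-\frac z{\xi_{l'}}\Big),\qquad r_l=\frac{\xi_l}{\xi_l-z}\in[1,2].$$
Let $\pi_l$ be the probability vector proportional to $L_l^2(0)/\omega_l$, and let $\bar r=\sum_l\pi_lr_l$. Since $r_l^2\le3r_l-2$,
$$\frac{P^2(z)}{K_w^d(z,z)}=\frac{\bar r^2}{\sum_l\pi_lr_l^2}\ge\frac{\bar r^2}{3\bar r-2}\ge\frac89.\qedhere$$
\end{proof}

Lemma \ref{lm:rank} and (\ref{eq:flat}) give $\tau_M(\one)\le9/8$. The numbers $\kappa_i=x_i\sum_{j\in N}K_\one^M(x_i,x_j)^2$, $i\in F$, sum to $\tau_M(\one)$. We can therefore fix $p_i>0$ with $\sum_{i\in F}p_i<1$ and $\kappa_i\le\frac87p_i$. The triangle inequality in $\ell^2(N)$, applied to $Q(x_j)=\sum_{i\in F}x_iK_\one^M(x_i,x_j)Q(x_i)$, yields
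\begin{equation}\label{eq:cert}
\Big(\sum_{j\in N}Q^2(x_j)\Big)^{1/2}\le\sqrt{\tfrac87}\,\sum_{i\in F}\sqrt{p_ix_i}\,|Q(x_i)|\qquad(Q\in\cP_{M-1}).
\end{equation}

Next, we construct the second polynomial. Let $u(w)$ be the least $j\in F$ for which some nonzero $R\in\cP_{m-k}$ satisfies
\begin{equation}\label{eq:cut}
\sum_{i>j}w_iR^2(x_i)\le3\max_{1\le x\le x_j}R^2(x).
\end{equation}
This condition holds for $j=n$, and it persists when $j$ increases. Consequently, for $j\in F$, whether $j<u(w)$ depends only on the weights $w_i$ with $i>j$. From here on, we write $K_w=K_w^m$.

\begin{lemma}\label{lm:cut}
Let $u=u(w)$.
\begin{enumerate}
\item There is an $R\in\cP_{m-k}$ with $R\ge1$ on $[0,1]$, $|R|\le1$ on $[1,x_u]$, and $\sum_{i>u}w_iR^2(x_i)\le3$.
\item At most $4(k-1)$ indices $i\in F$ satisfy $i<u$, $w_i=1$, and $x_iK_w(x_i,x_i)>1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_0$ satisfy (\ref{eq:cut}) for $j=u$. Normalize it so that the maximum of $|R_0|$ on $[1,x_u]$ is one, attained at $z$. If $\zeta_l$ are the complex zeros of $R_0$, then $|R_0(x)|=\prod_l|1-(x-z)/(\zeta_l-z)|$. Define
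$$R_1(x)=\prod_l\Big(1-\frac{x-z}{|\zeta_l-z|}\Big).$$
By the reverse triangle inequality, $|R_1|\le|R_0|$ on $[z,\infty)$. On $(-\infty,z]$, the polynomial $R_1$ is nonincreasing and at least one. Hence $R=R_1/R_1(1)$ has the properties in the first claim.

For the second claim, let $V=x^{k-1}\cP_{m-k}$, which has codimension $k-1$ in $\cP_{m-1}$. Write $K_w=K_V+K_\perp$ as the sum of the kernels of $V$ and of its orthogonal complement. Suppose that $i\in F$, $i<u$, and $w_i=1$. Since (\ref{eq:cut}) fails for $j=i$, every $P=x^{k-1}R\in V$ satisfies
$$\|P\|_w^2\ge x_i^{2k-1}\Big(R^2(x_i)+\sum_{l>i}w_lR^2(x_l)\Big)\ge4x_iP^2(x_i).$$
Thus $x_iK_V(x_i,x_i)\le1/4$. Each index being counted therefore contributes more than $1/4$ to the sum $\sum_{i\in F}w_ix_iK_\perp(x_i,x_i)$, which equals $k-1$.
\end{proof}

\begin{lemma}\label{lm:two}
Let $y_i$, $i\in F$, be independent and equal to $p_i$ or $1$ with probability $1/2$ each. There is an event $\mathcal E$, determined by $y$, such that $\bP[\mathcal E]\ge1/2$ and $\E[\tau_m(y);\mathcal E]\le24k$.
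\end{lemma}

\begin{proof}
Let $y_i'=p_i/y_i$ be the complementary weights, and let $\mathcal E=\{u(y')\le u(y)\}$. The pairs $(y,y')$ and $(y',y)$ have the same law, so $\bP[\mathcal E]\ge1/2$.

Let $y^{(i)}$ be $y$ with its $i$th coordinate replaced by one, and set $\ell_i=x_iK_{y^{(i)}}(x_i,x_i)$. Call $i\in F$ \emph{sensitive} if $\ell_i>1/2$, and let $D$ be the number of sensitive indices below $u(y)$. The event that $i$ is counted in $D$ is independent of $y_i$. Therefore $\E D$ is twice the expected number of such indices with $y_i=1$, and Lemma \ref{lm:cut} gives
\begin{equation}\label{eq:D}
\E D\le8(k-1).
\end{equation}

We now bound the contribution of the indices that are not sensitive. Define $h_i(w)=x_iK_w(x_i,0)^2/K_w(0,0)$, so that $\sum_{i\in F}w_ih_i(w)=1$. Computing the inner product of $K_y(\cdot,0)$ and $K_{y^{(i)}}(\cdot,x_i)$ with both sets of weights shows that
$$K_{y^{(i)}}(x_i,0)=\big(1-(1-y_i)\ell_i\big)K_y(x_i,0).$$
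Also, $K_{y^{(i)}}(0,0)\le K_y(0,0)$. If $i$ is not sensitive, it follows that $h_i(y)\le4h_i(y^{(i)})$. If $y_i=1$, then $h_i(y)=h_i(y^{(i)})$. Let $X$ be the sum of $h_i(y)$ over the indices that are not sensitive. Since $y^{(i)}$ is independent of $y_i$,
\begin{equation}\label{eq:X}
\E X\le\frac52\sum_{i\in F}\E\,h_i(y^{(i)})=5\sum_{i\in F}\E[h_i(y);\,y_i=1]\le5.
\end{equation}

Suppose that $\mathcal E$ occurs. Take $P\in\cP_{m-1}$ from Lemma \ref{lm:rank} for the weights $y$, and take $R\in\cP_{m-k}$ from Lemma \ref{lm:cut} for the weights $y'$. Then $PR\in\cP_{M-1}$, and $|PR|\ge|P|$ at the near nodes. By (\ref{eq:cert}),
$$\sqrt{\tfrac89\,\tau_m(y)}\le\sqrt{\tfrac87}\,\sum_{i\in F}\sqrt{p_ih_i(y)}\,|R(x_i)|.$$
Let $I$ consist of the far indices $i<u(y')$ that are not sensitive. On $I$ we have $|R(x_i)|\le1$, so Cauchy--Schwarz bounds this part of the sum by $\sqrt X$. For the other part, we use $p_i=y_iy_i'$:
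$$\sum_{i\in F\setminus I}\sqrt{y_ih_i(y)}\,\sqrt{y_i'}\,|R(x_i)|\le\Big(\sum_{i\in F\setminus I}y_i'R^2(x_i)\Big)^{1/2}\le\sqrt{D+4}.$$
Here the sensitive indices below $u(y')\le u(y)$ contribute at most $D$, the index $u(y')$ at most one, and the larger indices at most three. Hence $\tau_m(y)\le\frac{18}7(X+D+4)$ on $\mathcal E$. By (\ref{eq:D}) and (\ref{eq:X}), the expectation of the right-hand side is at most $\frac{18}7(8k+1)\le24k$.
\end{proof}

It remains to return to chi-square weights. Some $Y_i$ may be far smaller than $p_i$, and the bound $\sum_ip_i<1$ controls their combined effect.

\begin{proof}[Proof of the second inequality of Theorem \ref{thm:main}]
Let $\mu>.45$ be the median of $\chi_1^2$. For $i\in F$, put $y_i=1$ if $Y_i\ge\mu$ and $y_i=p_i$ otherwise. Then $y$ is distributed as in Lemma \ref{lm:two}. Define
$$a_i=y_ix_i\sum_{j\in N}Y_jK_y(x_i,x_j)^2,\qquad a=\sum_{i\in F}a_i,\qquad\Sigma=\sum_{i\in F}\frac{a_iy_i}{Y_i}.$$
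We have $a=\sum_{j\in N}Y_jK_y(x_j,x_j)$, so $\E[a\mid y]=\tau_m(y)$. For $P\in\cP_{m-1}$, Cauchy--Schwarz applied to $P(x_j)=\sum_{i\in F}y_ix_iK_y(x_i,x_j)P(x_i)$ gives
$$\sum_{j\in N}Y_jP^2(x_j)\le\Sigma\,\sum_{i\in F}Y_ix_iP^2(x_i).$$
Since $x_i>1$ outside $N$, we conclude that $\theta_m(Y)\ge1/(1+\Sigma)$.

Condition on $y$ and $(Y_j)_{j\in N}$, which fixes the $a_i$, and write $\bP'$ and $\E'$ for the conditional law. If $y_i=p_i$, then $\bP'[Y_i\le s]\le\sqrt{8s/\pi}$. For $c\ge0$, this gives
$$\E'\min\{1,c/Y_i\}=\int_0^1\bP'[Y_i<c/v]\,dv\le\sqrt{32c/\pi}.$$
Let $a'$ be the sum of the $a_i$ with $y_i=1$. The function $\min\{1,s\}$ is subadditive and at most $\sqrt s$. Thus, for $r>0$,
$$\bP'[\Sigma>r]\le\E'\min\Big\{1,\frac\Sigma r\Big\}\le\sqrt{\frac{a'}{\mu r}}+\sum_{i:\,y_i=p_i}\sqrt{\frac{32a_ip_i}{\pi r}}\le\sqrt{\Big(\frac1\mu+\frac{32}\pi\Big)\frac ar}\le\sqrt{\frac{12.5\,a}r},$$
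where the third inequality is Cauchy--Schwarz with $\sum_ip_i<1$. By Jensen's inequality and Lemma \ref{lm:two},
$$\bP[\mathcal E\cap\{\Sigma>r\}]\le\sqrt{300k/r}.$$
Take $r=7500k$. With probability at least $\frac12-\frac15=\frac3{10}$,
$$\theta_m(Y)\ge\frac1{7501k}=\frac{\theta_M(\one)}{15002k}.$$
The odds of falling below this value are therefore at most $7/3$. For $\delta\le1/15002$, inequality (\ref{eq:odds}) gives
$$\bP\left[\theta_m(Y)<\frac\delta k\,\theta_M(\one)\right]\le\frac73\sqrt{15002\,\delta}\le300\sqrt\delta.$$
For larger $\delta$, the claimed bound exceeds one.
\end{proof}

The proof of the first inequality uses a polynomial that does not depend on $b$. Hence the case $k=1$ has the following interpretation. For every matrix there is a polynomial $P$ of degree at most $2(m-1)$, determined by the spectrum alone, such that the Rayleigh quotient of $P(A)b$ has median error at most a constant times that of $m$ Lanczos iterations.

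\section{Sharpness of the Estimates}

In this section, we show that the lower estimate of Theorem \ref{thm:main} has the correct order for every $k$ and $m$.

\begin{theorem}\label{thm:sharp}
For all integers $1\le k\le m$, there is an $A\in\mathcal S^{2m-k+1}$ with simple spectrum such that
$$0<\med\eps_m\le\frac{25}k\,\bar\eps_{2m-k}.$$
For $k=m$, one may take the Dirichlet Laplacian of order $m+1$.
\end{theorem}

Our examples rely on an explicit estimate for the last iteration before termination.

\begin{proposition}\label{prop:last}
Let $0=x_1<\dots<x_\nu$ and $c_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. Then
$$\sigma(w)\le\frac1{\theta_{\nu-1}(w)}\le\sigma(w)+\frac1{x_2},\qquad\text{where}\quad\sigma(w)=w_1\sum_{i=2}^\nu\frac{c_i^2}{c_1^2x_iw_i}.$$
\end{proposition}

\begin{proof}
The vectors of values of polynomials in $\cP_{\nu-2}$ are exactly the $v$ with $\sum_ic_iv_i=0$. By Cauchy--Schwarz, the maximum of $w_1v_1^2/\sum_iw_ix_iv_i^2$ over these vectors is $\sigma(w)$. The remaining part $\sum_{i\ge2}w_iv_i^2/\sum_iw_ix_iv_i^2$ of the reciprocal quotient lies in $[0,1/x_2]$.
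\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We first obtain the factor $k$ from a Laplacian of order $k+1$. We then append $m-k$ close pairs of nodes. The random vector needs one iteration per pair to keep its gain, while two iterations per pair do not help the vector with equal components.

Let $\phi_i=i\pi/(k+2)$ and $z_i=2\cos\phi_1-2\cos\phi_i$ for $1\le i\le k+1$. These nodes are an affine image of the zeros of a Chebyshev polynomial of the second kind, so $|c_i|$ is proportional to $\sin^2\phi_i$. For these nodes,
$$\sigma(w)=w_1\sum_{i\ge2}\frac{\alpha_i^2}{w_i},\qquad\alpha_i=\frac{\sin^2\phi_i}{\sqrt{z_i}\,\sin^2\phi_1}.$$
Since $\phi_1\le\pi/3$, we have $\alpha_2^2\ge1/z_2$, and $\sin^2(\phi_i/2)\ge\sin^2\phi_1\ge3\sin^2(\phi_1/2)$ for $i\ge2$. The latter gives
$$4\ge z_i=4\sin^2(\phi_i/2)-4\sin^2(\phi_1/2)\ge\tfrac83\sin^2(\phi_i/2)\ge\tfrac23\sin^2\phi_i.$$
Using $\sum_{i=1}^{k+1}\sin^2\phi_i=(k+2)/2$, we find
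\begin{equation}\label{eq:alpha}
\frac{\sum_{i\ge2}\alpha_i^2}{\big(\sum_{i\ge2}\alpha_i\big)^2}\le\frac6{\sum_{i\ge2}\sin^2\phi_i}\le\frac{12}k.
\end{equation}
The variables $1/Y_i$ have the L\'evy distribution, with Laplace transform $e^{-\sqrt{2u}}$. Hence $\sigma_0:=Y_1\sum_{i\ge2}\alpha_i^2/Y_i$ has the law of $(\sum_{i\ge2}\alpha_i)^2\,Y_1/Y_2$.

For small $\eta>0$, consider the $2m-k+1$ distinct nodes
$$\eta z_1,\dots,\eta z_{k+1},\qquad l,\ \ l+\eta^k\quad(l=1,\dots,m-k).$$
As $\eta\to0$, all of their coefficients $c_i$ have exact order $\eta^{-k}$. The ratios among the first $k+1$ coefficients converge to the corresponding ratios for the nodes $z_i$. By Proposition \ref{prop:last},
$$\frac\eta{\theta_{2m-k}(\one)}\le\sum_{i\ge2}\alpha_i^2+\frac1{z_2}+o(1)\le2\sum_{i\ge2}\alpha_i^2+o(1).$$
Now fix $Y$, and let $P\in\cP_{k-1}$ be a minimizer for the nodes $z_i$ and weights $Y_1,\dots,Y_{k+1}$. Its quotient is at most $1/\sigma_0$. The polynomial
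$$P(x/\eta)\prod_{l=1}^{m-k}(1-x/l)\in\cP_{m-1}$$
tends to $P(z_i)$ at $\eta z_i$, vanishes at $l$, and is $O(\eta)$ at $l+\eta^k$. Therefore $\limsup_{\eta\to0}\theta_m(Y)/\eta\le1/\sigma_0$, and
$$\limsup_{\eta\to0}\frac{\theta_m(Y)}{\theta_{2m-k}(\one)}\le\frac2{\sigma_0}\sum_{i\ge2}\alpha_i^2.$$
By (\ref{eq:alpha}), the right-hand side is stochastically dominated by $(24/k)Y_2/Y_1$. It is thus less than $25/k$ with probability greater than $1/2$. By Fatou's lemma, the same holds for $\theta_m(Y)/\theta_{2m-k}(\one)$ when $\eta$ is small enough. If $k=m$, no pairs are appended and $\eta$ is only a scale factor.
\end{proof}

Three distinct eigenvalues suffice to test the tail estimates.

\begin{example}\label{ex:tails}
Take $m=2$ and the nodes $0$, $1$, and $1+\eta$, with multiplicities $1$, $n-2$, and $1$. By Proposition \ref{prop:last}, as $\eta\to0$,
$$\frac{\eta^2}{\theta_2(w)}\to w_1\Big(\frac1{w_2+\dots+w_{n-1}}+\frac1{w_n}\Big).$$
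Letting $n\to\infty$ afterwards, we see that $\eps_2/\bar\eps_2$ converges in distribution to $Y_2/Y_1$.
\end{example}

For $\beta=2$, the logarithm of this limit is standard logistic, so every bound in Theorem \ref{thm:conc} is optimal. For $\beta=1$, the limit is the square of a Cauchy variable. It exceeds $s$, and likewise falls below $1/s$, with probability asymptotic to $2/(\pi\sqrt s)$. Thus the exponent $1/2$ cannot be improved in Theorem \ref{thm:conc} or in either part of Theorem \ref{thm:main}. The logarithm of the limit has variance $\pi^2$. We do not know whether this is the optimal variance bound for real initial vectors.

\section{Conjugate Gradients and Other Eigenvalues}

Our results apply to $\lambda_n$ after replacing $A$ by $-A$. They also have a consequence for linear systems. Let $A$ be positive definite, and run conjugate gradients with a standard Gaussian initial error $g$. Define
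$$E_j=\min_{\substack{P\in\cP_j\\P(0)=1}}g^TAP^2(A)g,\qquad\bar E_j=\min_{\substack{P\in\cP_j\\P(0)=1}}\tr\big(AP^2(A)\big).$$
The first quantity is the squared $A$-norm of the error after $j$ steps. The second is the least expected squared error of a polynomial iteration whose coefficients may depend on $A$ but not on $g$, in the spirit of \cite{PS}. Clearly $\E E_j\le\bar E_j$. The following converse limits what conjugate gradients can gain by adapting to $g$.

\begin{corollary}
Let $A\in\mathcal S^n$ be positive definite and let $g$ be standard Gaussian. For all integers $0\le l\le j$ and all $0<\delta<1$,
$$\bP\left[E_j<\frac\delta{l+1}\,\bar E_{2j-l}\right]\le300\sqrt\delta.$$
In particular, $c\,\bar E_{2j}\le\E E_j\le\bar E_j$ for an absolute constant $c>0$.
\end{corollary}

\begin{proof}
We may assume that $\bar E_{2j-l}>0$, in which case $E_j>0$ almost surely. Take as nodes the eigenvalues of $A$, with weights $(\varphi_i^Tg)^2$, together with $r$ copies of zero with independent $\chi_1^2$ weights. Let $W_r$ be the total weight at zero. Splitting the reciprocal quotient as in Proposition \ref{prop:last} gives
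$$\frac{W_r}{E_j}\le\frac1{\theta_{j+1}(Y)}\le\frac{W_r}{E_j}+\frac1{\lambda_n}.$$
By the law of large numbers, $r\,\theta_{j+1}(Y)\to E_j$ almost surely. In the same way, $r\,\theta_{2j-l+1}(\one)\to\bar E_{2j-l}$. Apply Theorem \ref{thm:main} with $m=j+1$ and $k=l+1$, and then Fatou's lemma.
\end{proof}

The uniform upper bounds of \cite[Theorem 5.2]{U} extend to $\lambda_i$ when the leading eigenvalues are separated. Uniform concentration does not extend in this way, even to $\lambda_2$.

\begin{example}
Let $A=\operatorname{diag}(1,0,\dots,0,-1)$ and $m=2$. As $n\to\infty$, the distance from $b$ to the null space tends to zero in probability, while $Ab$ is orthogonal to that space. The two Ritz values therefore converge in distribution to $0$ and $\xi=(Y_1-Y_2)/(Y_1+Y_2)$, in some order. The error in approximating $\lambda_2=0$ by the smaller Ritz value converges in distribution to $\max\{-\xi,0\}$. Its lower quartile tends to zero, and its upper quartile tends to $1/\sqrt2$.
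\end{example}

\end{document}
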